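# How Many Products Does a Distributionally Robust Firm Need? Sharp Rates under Pure Characteristics Demand Models with Second-Moment Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much worst-case profit a firm loses by offering only $n$ of its products in the distributionally robust multiproduct pricing problem of Jiang, Sun and Chen. We assume that the preferences have a convex support and that utilities are affine in the preferences, with a common price coefficient bounded away from zero. The margins, the number of rival products and the dispersion of each single utility are bounded. We show that the loss then tends to zero uniformly in the numbers of products and characteristics, and we determine its order in the worst case over all such markets. The order is $1/\log\log n$ under the ambiguity set of Delage and Ye, and $\log\log n/\log n$ under that of Guo, Xu and Zhang. If the firm may also offer convex combinations of its products, the order is $1/n$ under both sets. The lower bounds rest on a flow relaxation of the pricing problem in which the prices cancel.

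**Key words.** pure characteristics demand model, distributional robustness, multiproduct pricing, menu size, sparse approximation

**MSC codes.** 90C15, 90C17, 91B24

## 1. Introduction.

In the pure characteristics demand model [3], each consumer buys a product of maximal utility, and consumers differ only in a vector of preferences. Multiproduct pricing under this model was studied in [13, 18] for a known distribution of the preferences. Jiang, Sun and Chen [10] replaced that distribution by a moment-based ambiguity set. They pointed out that their global solution procedure may suffer from the curse of dimensionality when there are many products. In their ten-product example, however, five of the reported prices do not change with the sample [10, Table 2]. This suggests a question: how many of its products does an ambiguity-averse firm actually need?

Related questions have been studied in mechanism design. For a known distribution and $d$ goods with values in $[0,1]$, Hart and Nisan [9] showed that $(d/\epsilon)^{O(d)}$ offers suffice for a loss of $\epsilon$. When only the marginal distributions are known, Babaioff et al. [1] showed that a robust seller may need linearly many different prices. Che and Zhong [6] found robustly optimal mechanisms under moment conditions with a partition structure, using a continuum of lotteries. For a single good, Wang [20] studied robust menus of finite size. Recently, van Eck, Kleer and van Leeuwaarden [19] solved the single-good mean–variance case and showed that the loss is of order $1/n$, with an exact constant. To the best of our knowledge, no rate is known for selecting among many differentiated products under mean–covariance ambiguity.

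We now describe the setting. The target firm has products $1,\dots,K$, its rivals sell products $K+1,\dots,m$ at fixed prices, and the index $0$ stands for no purchase. Let $\mathcal O:=\{0,K+1,\dots,m\}$ be the set of outside options and $m_0:=|\mathcal O|$. A consumer with preference $\xi\in\Xi\subseteq\mathbb R^s$ obtains from product $j\in\{1,\dots,K\}$, with characteristics $x_j$, cost $c_j$ and price $p_j$, the utility
$$
u_j(\xi)=\beta_j(\xi)^\top x_j-\alpha(\xi)p_j+\eta_j(\xi)=w_j(\xi)-\alpha(\xi)q_j. \tag{1.1}
$$
Here $q_j:=p_j-c_j$ is the margin and $w_j$ is the utility at cost price. Margins range over $[0,1]$, which fixes the unit of money. For $j\in\mathcal O$ we put $q_j=0$ and $u_j=w_j$, with $w_0=0$.

A *menu* $(S,q)$ consists of a set $S\subseteq\{1,\dots,K\}$ and margins $q\in[0,1]^S$. As in [10], ties are resolved in favor of the firm. The profit from preference $\xi$ and the worst-case profit are
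$$
H(\xi):=\max\Big\{q_j: j\in\arg\max_{k\in S\cup\mathcal O}u_k(\xi)\Big\},\qquad \vartheta(S,q):=\inf_{F\in\mathcal F}\mathbb E_F[H(\xi)].
$$
The ambiguity set $\mathcal F$ is one of the two examples in [10], due to Delage and Ye [7] and to Guo, Xu and Zhang [8], respectively:
$$
\begin{aligned}
\mathcal F_1&:=\big\{F\in\mathcal M(\Xi):\ (\mathbb E_F\xi-\mu)^\top\Sigma^{-1}(\mathbb E_F\xi-\mu)\le\gamma_1,\ \ \mathbb E_F[(\xi-\mu)(\xi-\mu)^\top]\preceq\gamma_2\Sigma\big\},\\
\mathcal F_2&:=\big\{F\in\mathcal M(\Xi):\ \mathbb E_F\xi\le\mu+\gamma_1e,\ \ \mathbb E_F[(\xi-\mu)^\top\Sigma^{-1}(\xi-\mu)]\le\gamma_2\big\}.
\end{aligned}
$$
Our object of study is
$$
v_n:=\sup\{\vartheta(S,q): |S|\le n\}. \tag{1.2}
$$
Fixing $S=\{1,\dots,K\}$ gives problem (P) of [10] with linear profit and no regularization term. Its optimal value $v^*$ satisfies $v^*\le v_K$. Equality holds if $w_j<\alpha$ on $\Xi$ for all $j$, since withdrawing a product then amounts to charging the highest admissible price.

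For comparison, we also let the firm offer *blends*. A blend is a convex combination of, or a lottery over, the options $0,1,\dots,K$. With weights $\lambda$ and margin $q\in[0,1]$, its utility is $\sum_j\lambda_jw_j-\alpha q$. Let $\bar v_n$ be the analogue of (1.2) for menus of at most $n$ blends, and let $\bar v_\infty:=\sup_n\bar v_n$.

The following assumption is in force throughout.

*Assumption* 1.1.

(i) $\Xi$ is closed and convex, $\mu\in\Xi$, $\Sigma\succ0$ and $\gamma_1,\gamma_2>0$.

(ii) The functions $w_j$ and $\alpha$ are affine, and $\alpha\ge1$ on $\Xi$.

(iii) For some $\rho\ge1$, we have $\gamma_2\nabla u_j^\top\Sigma\nabla u_j\le\rho^2$ for all $j$ and all admissible margins.

Condition (iii) gives $\mathbb E_F[(u_j(\xi)-u_j(\mu))^2]\le\rho^2$ for each single option. It restricts neither $K$ nor $s$.

The contributions of this paper are as follows. All rates are worst-case rates over the markets that satisfy Assumption 1.1 with given $\gamma_1,\gamma_2,\rho,m_0$.

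- Under $\mathcal F_1$, the loss $v_K-v_n$ is $\Theta(1/\log\log n)$. The number of products needed for a loss of $\epsilon$ is thus bounded independently of $K$ and $s$, and the best such bound is $\exp(\exp(\Theta(1/\epsilon)))$.
- Under $\mathcal F_2$, the loss is $\Theta(\log\log n/\log n)$, so the corresponding number is $(1/\epsilon)^{\Theta(1/\epsilon)}$.
- Under either set, $\bar v_\infty-\bar v_n$ is $\Theta(1/n)$. The single-good order of [19] therefore persists in every dimension for blends, whereas it fails for selection from a given catalogue.

Section 2 collects some basic properties. Section 3 proves the upper bounds. Section 4 derives the flow relaxation, and Section 5 uses it to prove the lower bounds. Section 6 concludes.

**Notations.** $\mathcal M(\Xi)$ is the set of probability measures on $\Xi$ with finite second moments, and $\delta_\xi$ is the Dirac measure at $\xi$. We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $e^j$ for the $j$th unit vector (with $e^0:=0$), and $\mathbf 1$ for an indicator. For a positive semidefinite matrix $M$, $\mathcal N(M)$ denotes its largest eigenvalue if $\mathcal F=\mathcal F_1$ and its trace if $\mathcal F=\mathcal F_2$.

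## 2. Properties.

In this section, we replace the discontinuous function $H$ by a concave minorant and draw a consequence of concavity. The first two lemmas apply to menus of products and to menus of blends. Note that $H$ is upper semicontinuous, hence measurable, and that $0\le H\le1$.

**Lemma 2.1.** *For every menu there is a continuous concave function $r$ such that $r\le H$ on $\Xi$ and $\mathbb E_F[r(\xi)]\ge\vartheta(S,q)$ for all $F\in\mathcal F$.*

*Proof.* Both ambiguity sets have the form $\{F:\mathbb E_F[\Psi(\xi)]\in\mathcal K\}$. For $\mathcal F_1$, we take
$$
\Psi(\xi)=\left(\begin{bmatrix}-\Sigma&\mu-\xi\\(\mu-\xi)^\top&-\gamma_1\end{bmatrix},\ (\xi-\mu)(\xi-\mu)^\top-\gamma_2\Sigma\right),
$$
and $\mathcal K$ is the product of two negative semidefinite cones. For $\mathcal F_2$, we take $\Psi(\xi)=(\xi-\mu-\gamma_1e,\ (\xi-\mu)^\top\Sigma^{-1}(\xi-\mu)-\gamma_2)$ and $\mathcal K=\mathbb R^{s+1}_-$.

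We use the following duality theorem ([15, Proposition 3.4], in the form of [10, Proposition 4.1]). If $0$ is an interior point of $\mathcal K-\{\mathbb E_F\Psi:F\in\mathcal M(\Xi)\}$ and the primal value is finite, then some $\Lambda$ in the polar cone of $\mathcal K$ satisfies
$$
\vartheta(S,q)=\inf_{\xi\in\Xi}\big(H(\xi)+\langle\Lambda,\Psi(\xi)\rangle\big).
$$
The hypothesis holds because $\Psi(\mu)\in\operatorname{int}\mathcal K$.

Put $r:=\vartheta(S,q)-\langle\Lambda,\Psi\rangle$, so that $r\le H$ on $\Xi$. The multiplier of the quadratic part of $\Psi$ is positive semidefinite, so $r$ is concave. Finally, $\langle\Lambda,\mathbb E_F\Psi\rangle\le0$ for $F\in\mathcal F$. ∎

Given $r$, define the convex sets $E(t):=\{\xi\in\Xi:r(\xi)\ge t\}$. They decrease in $t$ and are empty for $t>1$.

**Lemma 2.2.** *Let $t>0$ and $E(t)\ne\emptyset$. Let $\tilde u$ be an affine function with $\tilde u\le\max_{k\in S\cup\mathcal O}u_k$ on $\Xi$. Then there is a probability vector $\lambda$ on $\{k\in S:q_k\ge t\}$ such that $\sum_k\lambda_ku_k\ge\tilde u$ on $E(t)$.*

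*Proof.* If $\xi\in E(t)$, then $H(\xi)\ge t$, so the maximal utility is attained by some $k$ with $q_k\ge t$. Hence the convex set
$$
\big\{(u_k(\xi)-\tilde u(\xi))_{k:\,q_k\ge t}:\ \xi\in E(t)\big\}
$$
does not meet the open negative orthant. The normal vector of a separating hyperplane is nonnegative and nonzero, and normalizing it gives $\lambda$. ∎

The next lemma is Maurey's sampling argument [14], modified so that one unbounded coordinate is preserved exactly.

**Lemma 2.3.** *Let $(a_k,b_k)\in\mathbb R\times\mathbb R^s$ be finitely many points with $\|b_k\|\le\rho$, let $\lambda$ be a probability vector, and let $N\ge1$ be an integer. Then there is a probability vector $\hat\lambda$ with at most $2N$ nonzero entries such that*
$$
\sum_k(\hat\lambda_k-\lambda_k)a_k=0,\qquad\Big\|\sum_k(\hat\lambda_k-\lambda_k)b_k\Big\|^2\le\frac{\rho^2}{N}.
$$

*Proof.* The probability vectors $\lambda'$ with $\sum_k\lambda'_ka_k=\sum_k\lambda_ka_k$ form a polytope whose vertices have at most two nonzero entries. Write $\lambda$ as the mean of a random vertex, and let $\hat\lambda$ be the average of $N$ independent copies of this vertex. The equality always holds. The inequality holds in expectation, and therefore for some realization. ∎

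The convexity of $\Xi$ cannot be dropped from our upper bounds.

*Example* 2.4. Let $\Xi=\{e^1,\dots,e^K\}$, $w_j(\xi)=\xi_j$, $\alpha=1$, $\mathcal O=\{0\}$, $\mu=e^1$, $\Sigma=I$ and $\gamma_1=\gamma_2=2$. Apart from convexity, Assumption 1.1 holds with $\rho^2=2$. Both ambiguity sets equal $\mathcal M(\Xi)$, so $v_K=1$ while $v_n=0$ for all $n<K$. If the distribution is instead known to be uniform, the best $n$ products earn $n/K$. Hence no bound independent of $K$ holds for an ambiguity-neutral firm either.

## 3. Upper bounds.

### 3.1. Menus of products.

By Lemma 2.2, consumers can be kept away from a low-margin option by a mixture of products with higher margins. We sparsify this mixture and repeat the step for the products it uses. The sampling errors are absorbed by giving larger discounts on more profitable products, a device known from [2, 11].

For an integer $L\ge2$, let $\delta:=L^{-2}$, $N:=\lceil\rho^2L/\delta^2\rceil=\lceil\rho^2L^5\rceil$ and
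$$
n_L:=\begin{cases}(2m_0NL)^{2^L},&\mathcal F=\mathcal F_1,\\ m_0(4N)^L,&\mathcal F=\mathcal F_2.\end{cases}\tag{3.1}
$$

**Theorem 3.1.** *Let Assumption 1.1 hold. For every menu $(S,q)$ of products there is a menu $(S',q')$, with $S'\subseteq S$, $|S'|\le n_L$ and all margins multiples of $L^{-2}$, such that*
$$
\vartheta(S',q')\ge\vartheta(S,q)-4/L.
$$
*In particular, $v_K-v_n\le4/L$ for $n\ge n_L$.*

*Proof.* Take $r$ from Lemma 2.1. With $z:=(\gamma_2\Sigma)^{-1/2}(\xi-\mu)$ we can write $u_k(\xi)=a_k+b_k^\top z$, where $\|b_k\|\le\rho$. Moreover, $\mathcal N(\mathbb E_F[zz^\top])\le1$ for all $F\in\mathcal F$.

**Step 1: selection of the products.** For $j\in S\cup\mathcal O$, define the level $l_j:=\lfloor Lq_j\rfloor$ and the set $E^j:=E((l_j+1)/L)$. Call $j$ *active* if $E^j\neq\emptyset$. For active $j$, Lemma 2.2 gives a probability vector $\lambda^j$ on $\{k\in S:l_k>l_j\}$ with
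$$
\sum_k\lambda^j_ku_k\ge u_j\quad\text{on }E^j.\tag{3.2}
$$
Let $G_0:=\mathcal O$. For $i=0,\dots,L-1$, put $N_i:=NL|G_i|$ if $\mathcal F=\mathcal F_1$ and $N_i:=N$ if $\mathcal F=\mathcal F_2$. For each active $j\in G_i$, apply Lemma 2.3 to $\lambda^j$ and $N_i$ to obtain $\hat\lambda^{ij}$. Let $G_{i+1}$ be the union of the supports of these vectors. The sampling errors are
$$
d_{ij}(\xi):=\sum_k(\hat\lambda^{ij}_k-\lambda^j_k)u_k(\xi)=b_{ij}^\top z,\qquad\|b_{ij}\|^2\le\rho^2/N_i.
$$
Put $S':=G_1\cup\dots\cup G_L$. Every member of $G_i$ has level at least $i$, so no member of $G_L$ is active. Thus every active member of $S'\cup\mathcal O$ lies in some $G_i$ with $i<L$.

**Step 2: size and error probability.** Let $\mathcal B$ be the set of $\xi\in\Xi$ such that $|d_{ij}(\xi)|>\delta$ for some $(i,j)$, and let $F\in\mathcal F$.

If $\mathcal F=\mathcal F_2$, then $\mathcal B\subseteq\{\|z\|^2>L\}$, so $F(\mathcal B)\le1/L$. Also, $|S'|\le m_0\sum_{i=1}^L(2N)^i\le n_L$.

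If $\mathcal F=\mathcal F_1$, then $\mathbb E_F[d_{ij}^2]\le\rho^2/N_i$. Chebyshev's inequality and a union bound give
$$
F(\mathcal B)\le L\cdot\frac{\rho^2}{NL\delta^2}\le\frac1L.
$$
Since $|G_{i+1}|\le2NL|G_i|^2$, induction gives $2NL|G_i|\le(2NLm_0)^{2^i}$. Summing over $i$ yields $|S'|\le n_L$.

**Step 3: the new prices.** For $j\in S'\cup\mathcal O$, let $q'_j:=L^{-2}(\lfloor L^2q_j\rfloor-2l_j)$ and $\Delta_j:=q_j-q'_j$. Then $q'_j=0$ on $\mathcal O$. Since $\lfloor L^2q_j\rfloor\ge Ll_j$ and $l_j\le L$,
$$
q_j\ge q'_j\ge\max\{0,(l_j-2)/L\}.\tag{3.3}
$$
Furthermore, $2l_j\delta\le\Delta_j<(2l_j+1)\delta$. Hence the new utilities $u'_j=u_j+\alpha\Delta_j$ satisfy
$$
(u'_k-u_k)-(u'_j-u_j)>\delta\quad\text{on }\Xi\text{ whenever }l_k>l_j.\tag{3.4}
$$

Let $\xi\in\Xi\setminus\mathcal B$, and let $j$ maximize $u'_j(\xi)$ over $S'\cup\mathcal O$. Suppose that $\xi\in E^j$. Then $j$ is active and lies in some $G_i$ with $i<L$. By (3.2) and (3.4),
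$$
\sum_k\hat\lambda^{ij}_ku'_k(\xi)-u'_j(\xi)>d_{ij}(\xi)+\delta\ge0,
$$
which contradicts the choice of $j$. Therefore $r(\xi)<(l_j+1)/L$, and (3.3) gives $q'_j>r(\xi)-3/L$.

On $\mathcal B$, the new profit $H'$ satisfies $H'\ge0\ge r-1$. Thus $H'\ge r-3/L-\mathbf 1_{\mathcal B}$ on $\Xi$. Taking expectations and using Lemma 2.1 and Step 2 completes the proof. ∎

The proof covers every utility maximizer, so the guarantee of the small menu holds under any tie-breaking rule. Counting the possible menus gives the following corollary.

**Corollary 3.2.** *Under Assumption 1.1, there is a list of at most $(1+K(L^2+1))^{n_L}$ menus, depending only on $K$, $L$ and $n_L$, that contains a menu with worst-case profit at least $v_K-4/L$.*

*Remark* 3.3. The model in [10] allows product-specific price coefficients $\alpha_j$. Suppose that they are affine with $1\le\alpha_j\le\bar\alpha$ on $\Xi$, and keep the rest of Assumption 1.1. Put
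$$
\chi:=\bar\alpha+2,\qquad\delta:=\chi^{-L}/L,\qquad N:=\lceil\rho^2L/\delta^2\rceil,\qquad\Delta_j:=\delta(\chi^{l_j}-1).
$$
Then $\Delta_j\le\min\{q_j,1/L\}$, which gives (3.3) for $q'_j:=q_j-\Delta_j$. For $l_k>l_j$ we have $\Delta_k-\bar\alpha\Delta_j\ge2\delta$, which gives (3.4). The rest of the proof is unchanged, so $v_K-v_n\le4/L$ for $n\ge n_L$ with this $N$. For fixed $\bar\alpha,\rho,m_0$, the loss is still $O(1/\log\log n)$ under $\mathcal F_1$, and it is $O(1/\sqrt{\log n})$ under $\mathcal F_2$.

### 3.2. Menus of blends.

If the mixture in Lemma 2.2 can itself be offered, no branching is needed. The resulting chains are akin to the ordered mechanisms that Brooks and Du [4, 5] obtain for informational robustness.

**Theorem 3.4.** *Under Assumption 1.1, $\bar v_\infty-\bar v_n\le1/L$ for all integers $L\ge1$ and $n\ge m_0L$.*

*Proof.* Take a finite menu of blends and its function $r$. For each $o\in\mathcal O$, build a chain starting from $\tilde u_0:=u_o$. For $i=1,2,\dots$, as long as $E(i/L)\ne\emptyset$, let $\tilde u_i$ be the mixture that Lemma 2.2 provides for $t=i/L$ and $\tilde u=\tilde u_{i-1}$. Then $\tilde u_i\le\max_ku_k$, so the construction can continue. Moreover, $\tilde u_i$ is the utility of a blend with margin in $[i/L,1]$.

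Offer these blends, of which there are at most $m_0L$. If $\xi\in E(i/L)$ with $i\ge1$, then $\tilde u_0(\xi)\le\dots\le\tilde u_i(\xi)$ in every chain. Some utility maximizer therefore has margin at least $i/L$. Hence the new profit is at least $r-1/L$ on $\Xi$, and Lemma 2.1 gives the assertion. ∎

## 4. Flow relaxation.

A lower bound on the loss must hold for all prices of all small menus. In this section, we eliminate the prices. Inequality (4.3) below is a version, for an unordered set of products, of the strategic virtual objective of [4, 5].

**Proposition 4.1.** *Let Assumption 1.1 hold with $\Xi$ compact, $\alpha\equiv1$ and $\mathcal O=\{0\}$. Let $(S,q)$ be a menu of products or blends, let $V:=S\cup\{0\}$, and let $\epsilon\in(0,1)$. Then there are a probability vector $\pi$ on $V$ and numbers $f_{jk}\ge0$, for $j\ne k$ in $V$, such that*
$$
\sum_{j,k}f_{jk}(\phi_k-\phi_j)=\sum_j\pi_j\phi_j-\phi_0\qquad\text{for all }\phi\in\mathbb R^V,\tag{4.1}
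$$
*and such that, for all points $\xi^j\in\Xi$ with $\sum_j\pi_j\delta_{\xi^j}\in\mathcal F$,*
$$
\vartheta(S,q)\le\epsilon+\sum_{j,k}f_{jk}\big(w_k(\xi^j)-w_j(\xi^j)\big).\tag{4.2}
$$

*Proof.* Take $r$ from Lemma 2.1, and put $q'_j:=(1-\epsilon/2)q_j$ and $u'_j:=w_j-q'_j$. Fix $j\in V$. If $r(\xi)>q_j$, then some $k$ with $q_k>q_j$ has $u_k(\xi)\ge u_j(\xi)$, and hence $u'_k(\xi)>u'_j(\xi)$. Thus the maximum of the continuous convex functions
$$
q_j+\epsilon/2-r\qquad\text{and}\qquad u'_k-u'_j\quad(q_k>q_j)
$$
is positive on the compact convex set $\Xi$.

By the minimax theorem [16], some convex combination of these functions has a positive minimum on $\Xi$. After a small perturbation, we may assume that the first function has positive weight. Dividing by this weight, we obtain numbers $\lambda_{jk}\ge0$, which vanish unless $q_k>q_j$, such that
$$
r(\xi)\le q'_j+\epsilon+\sum_k\lambda_{jk}\big(u'_k(\xi)-u'_j(\xi)\big)\qquad\text{for all }\xi\in\Xi.\tag{4.3}
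$$

Define $\pi_j\ge0$ recursively, in increasing order of $q_j$, by
$$
\pi_j\Big(1+\sum_k\lambda_{jk}\Big)=\mathbf 1_{\{j=0\}}+\sum_i\pi_i\lambda_{ij},
$$
and let $f_{jk}:=\pi_j\lambda_{jk}$. Then $\sum_if_{ij}-\sum_kf_{jk}=\pi_j-\mathbf 1_{\{j=0\}}$, which is (4.1). Taking $\phi=e$ shows that $\pi$ is a probability vector.

Finally, evaluate (4.3) at $\xi^j$, multiply by $\pi_j$ and sum over $j$. The left-hand side is at least $\vartheta(S,q)$ by Lemma 2.1. On the right-hand side, the margins cancel by (4.1) with $\phi=q'$. This gives (4.2). ∎

## 5. Lower bounds.

### 5.1. A tree market.

We start from the quality ladder of Mussa and Rosen [12] with quadratic costs. Each step up the ladder comes in many variants, and each variant adds a new characteristic that all later steps inherit.

Fix an integer $L\ge2$. Consider a rooted tree of depth $L$ in which each of the $M_d$ nodes at depth $d<L$ has $L^5M_d$ children. The root is the no-purchase option $0$, the other nodes are the products $1,\dots,K$, and there are no rivals. Let $D(j)$ consist of $j$ and its descendants. Define $t_j\in[0,1]$ and $y_j\in\mathbb R^K$ by
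$$
t_j:=\frac{\operatorname{depth}(j)}L,\qquad(y_j)_i:=\frac{\mathbf 1_{\{j\in D(i)\}}}{\sqrt L}\quad(i=1,\dots,K),
$$
and let $x_j:=(t_j,y_j)$.

The preference vector is $\xi=(\theta,\zeta)\in\Xi:=[-1,4]\times[-1,1]^K$. In (1.1), take $\beta_j(\xi)=\xi+e\ge0$, $\alpha=1$, $\eta_j=0$ and $c_j=t_j^2+e^\top x_j$. Then
$$
w_j(\xi)=\theta t_j+\zeta^\top y_j-t_j^2,\qquad j=0,\dots,K.
$$

Given any $\gamma_1,\gamma_2>0$, choose $\mu$ and $\Sigma$ by
$$
\mu=(\tfrac32+a,\,0),\qquad\gamma_2\Sigma=(a^2+\tfrac1{12})I.
$$
For $\mathcal F_2$ we take $a=1/2$. For $\mathcal F_1$ we let $a\in(0,1/2]$ solve $a^2/(a^2+\frac1{12})=\min\{\gamma_1/\gamma_2,3/4\}$.

We call this market $\mathcal T_L$. Since $\|x_j\|^2\le2$ and $\gamma_2\Sigma\preceq I/3$, it satisfies Assumption 1.1 with $\rho=1$.

**Lemma 5.1.** *In $\mathcal T_L$, the following hold.*

*(i) Every $F\in\mathcal F$ satisfies $\mathbb E_F[(2-\theta)^2]\le1/3$ and $\mathbb E_F[\zeta\zeta^\top]\preceq I/3$.*

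*(ii) If $F\in\mathcal M(\Xi)$ has mean $(3/2,0)$ and $\operatorname{Var}_F\theta+\mathcal N(\mathbb E_F[\zeta\zeta^\top])\le1/12$, then $F\in\mathcal F$.*

*Proof.* Let $M:=\mathbb E_F[(\xi-\mu)(\xi-\mu)^\top]$. For both sets, the second-moment constraint reads $\mathcal N(M)\le a^2+1/12$.

(i) We have $M\preceq I/3$. This gives the bound on $\zeta$, and also the bound on $\theta$ when $a=1/2$. If $a<1/2$, then $\mathcal F=\mathcal F_1$ and the mean constraint reads $\|\mathbb E_F\xi-\mu\|\le a$. Writing $2-\theta=(\frac12-a)+(\mu_1-\theta)$, we obtain
$$
\mathbb E_F[(2-\theta)^2]\le(\tfrac12-a)^2+2(\tfrac12-a)a+a^2+\tfrac1{12}=\tfrac13.
$$

(ii) The mean constraint holds by the choice of $a$. The matrix $M$ is positive semidefinite with diagonal blocks $a^2+\operatorname{Var}_F\theta$ and $\mathbb E_F[\zeta\zeta^\top]$. For such a matrix, $\mathcal N(M)$ is at most the sum of the values of $\mathcal N$ on the two blocks. ∎

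**Lemma 5.2.** *In $\mathcal T_L$, we have $v^*\ge1/3-2/L$.*

*Proof.* Offer all products, with $q_j=\frac12-\frac12(1-t_j)^2$. Then $u_j=(\theta-1)t_j-t_j^2/2+\zeta^\top y_j$. For a node $j$ at depth $d<L$, let $\bar\zeta_j$ be the average of $\zeta_i$ over its children $i$. The average utility of these children exceeds $u_j$ by
$$
\frac1L\Big(\theta-1-t_j-\frac1{2L}+\sqrt L\,\bar\zeta_j\Big).\tag{5.1}
$$

Let $F\in\mathcal F$. Lemma 5.1(i) gives $\mathbb E_F[\bar\zeta_j^2]\le1/(3L^5M_d)$. Hence the event $\mathcal B$ that $|\bar\zeta_j|>1/(2L^{3/2})$ for some $j$ has probability at most $4/(3L)$.

A utility maximizer $j$ is either a leaf or makes (5.1) nonpositive. Outside $\mathcal B$, both cases give $0\le1-t_j\le|2-\theta|+1/L$. Therefore
$$
\mathbb E_F[H]\ge\frac12-\frac12\Big(\frac1{\sqrt3}+\frac1L\Big)^2-\frac12\cdot\frac4{3L}\ge\frac13-\frac2L.\qquad∎
$$

### 5.2. Small menus in the tree market.

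Fix a menu of products or blends in $\mathcal T_L$. Each of its options satisfies $w_j=\theta t_j+\zeta^\top y_j-\hat c_j$, where $(t_j,y_j)$ are its (averaged) characteristics and $\hat c_j\ge t_j^2$ by Jensen's inequality. Given $\epsilon$, take $(\pi,f)$ from Proposition 4.1 and put
$$
A:=\sum_j\pi_jt_j,\qquad R:=\sum_{j,k}f_{jk}(t_k-t_j)^2.
$$
The next lemma shows that a nearly optimal flow must climb the ladder in small steps.

**Lemma 5.3.** *We have $\vartheta(S,q)\le\epsilon+\frac32A$. Moreover, let $\zeta^j\in[-1,1]^K$, $j\in V$, satisfy $\sum_j\pi_j\zeta^j=0$ and $\kappa:=\mathcal N(\sum_j\pi_j\zeta^j(\zeta^j)^\top)\le1/48$. Then*
$$
\vartheta(S,q)\le\epsilon+\frac13+3\kappa-\frac R4+\sum_{j,k}f_{jk}(\zeta^j)^\top(y_k-y_j).\tag{5.2}
$$

*Proof.* The first assertion follows from (4.1) and (4.2) with $\xi^j=(3/2,0)$ for all $j$.

For the second, let $W:=\sum_j\pi_j(t_j-A)^2\le1/4$ and $\sigma:=\sqrt{1/12-\kappa}\ge1/4$. Put $b:=\min\{2,\sigma/\sqrt W\}$, with $b:=2$ if $W=0$. Then $1/2\le b\le2$. Let
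$$
\xi^j:=\big(\tfrac32+b(t_j-A),\ \zeta^j\big)\in\Xi.
$$
Since $b^2W\le\sigma^2$, Lemma 5.1(ii) gives $\sum_j\pi_j\delta_{\xi^j}\in\mathcal F$.

By (4.1) and the identity $2t_j(t_k-t_j)=t_k^2-t_j^2-(t_k-t_j)^2$,
$$
\sum f_{jk}(t_k-t_j)=A,\qquad\sum f_{jk}t_j(t_k-t_j)=\frac{A^2+W-R}2,\qquad\sum f_{jk}(\hat c_k-\hat c_j)\ge A^2+W.
$$
Hence the part of the sum in (4.2) that does not involve $\zeta^j$ is at most
$$
\frac32A-\frac{b+2}2A^2-\frac{2-b}2W-\frac b2R.\tag{5.3}
$$

The first two terms together are at most $9/(8(b+2))$. By the definition of $b$, we have $(2-b)W=(2-b)\sigma^2/b^2$, and also $(2-b)/(2b^2)\le3$. So (5.3) is at most
$$
\frac9{8(b+2)}-\frac{2-b}{24b^2}+3\kappa-\frac R4=\frac13-\frac{(b-1)^2(2b+1)}{6b^2(b+2)}+3\kappa-\frac R4.
$$
This proves (5.2). ∎

We now choose the vectors $\zeta^j$ so as to penalize every step that does not branch widely. The counting is a variant of the heavy–light argument for trees [17]. Define
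$$
\Phi:=\begin{cases}\log_2\log_2(4n+4),&\mathcal F=\mathcal F_1,\\ \log_L(4n+4),&\mathcal F=\mathcal F_2.\end{cases}
$$

**Theorem 5.4.** *There is an absolute constant $L_0$ such that, if $L\ge L_0$ and $\Phi\le10^{-5}L$, then $v^*-v_n\ge1/L$ in $\mathcal T_L$.*

*Proof.* By Lemma 5.2, it suffices to rule out a menu of at most $n$ products with $\vartheta(S,q)\ge1/3-3/L$. Suppose that such a menu exists. Take $\epsilon=1/L$ and $L\ge144$. The first assertion of Lemma 5.3 gives $A\ge1/6$.

**Step 1: three kinds of pairs.** For each node $j$ of the tree, let
$$
\omega_j:=\frac14\sum_{k\in V\cap D(j)}\Big(\pi_k+\frac1{n+1}\Big).
$$
The weights of the children of $j$ sum to at most $\omega_j$. For $j\in V$, we have $\max\{\pi_j/4,\,1/(4n+4)\}\le\omega_j\le1/2$.

For $j\in V$, let $C_j$ be the set of children $i$ of $j$ with
$$
\omega_i>\omega_j^2\ \ \text{ if }\mathcal F=\mathcal F_1,\qquad\quad\omega_i>\omega_j/L\ \ \text{ if }\mathcal F=\mathcal F_2.
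$$
In the first case $|C_j|\le1/\omega_j$, so $\pi_j|C_j|\le4$. In the second case $|C_j|\le L$.

Call an ordered pair $(j,k)$ of distinct members of $V$ *backward* if $k\notin D(j)$, *heavy* if $k\in D(i)$ for some $i\in C_j$, and *light* otherwise. Let $N_b$, $N_h$ and $N_l$ be the sums of $f_{jk}$ over these three classes.

**Step 2: the adversary.** Define
$$
z^j:=e^j-\frac1{\sqrt L}\sum_{i\in C_j}e^i,\qquad\bar z:=\sum_j\pi_jz^j,\qquad\zeta^j:=\frac{z^j-\bar z}{\sqrt L}\in[-1,1]^K.
$$
We claim that $\mathcal N(\sum_j\pi_jz^j(z^j)^\top)\le3$. For $\mathcal F_2$, this follows from $\|z^j\|^2\le2$. For $\mathcal F_1$, the sets $C_j$ are disjoint, so every $g\in\mathbb R^K$ satisfies
$$
\sum_j\pi_j(g^\top z^j)^2\le2\sum_{j\ne0}\pi_jg_j^2+\frac2L\sum_j\pi_j|C_j|\sum_{i\in C_j}g_i^2\le\Big(2+\frac8L\Big)\|g\|^2.
$$
Centering decreases the second-moment matrix. Hence $\kappa\le3/L\le1/48$, and (5.2) applies.

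By the definition of $y$, the number $\sqrt L\,(z^j)^\top(y_k-y_j)$ equals $-1$ on backward pairs, $-1/\sqrt L$ on heavy pairs and $0$ on light pairs. For the centering term, (4.1) gives $\sum f_{jk}(y_k-y_j)=\sum_k\pi_ky_k$, and $\sqrt L\,(z^j)^\top y_k\ge-1$ for all $j,k$. Therefore
$$
\sum_{j,k}f_{jk}(\zeta^j)^\top(y_k-y_j)\le\frac1L\Big(1-N_b-\frac{N_h}{\sqrt L}\Big).
$$
Substituting this into (5.2) and using $\vartheta(S,q)\ge1/3-3/L$, we obtain
$$
\frac{LR}4+N_b+\frac{N_h}{\sqrt L}\le14.\tag{5.4}
$$

**Step 3: the light flow is large.** By the Cauchy–Schwarz inequality,
$$
\frac1{36}\le A^2=\Big(\sum f_{jk}(t_k-t_j)\Big)^2\le R\,(N_b+N_h+N_l).
$$
From (5.4) we have $R\le56/L$ and $N_b+N_h\le14\sqrt L$. Thus, if $L_0$ is large enough,
$$
N_l\ge\frac L{2016}-14\sqrt L\ge\frac L{4032}.\tag{5.5}
$$

**Step 4: the light flow is small.** For $j\in V$, let $\phi_j:=\log_2\log_2(1/\omega_j)$ if $\mathcal F=\mathcal F_1$, and $\phi_j:=\log_L(1/\omega_j)$ if $\mathcal F=\mathcal F_2$. Then $0\le\phi_j\le\Phi$.

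The difference $\phi_k-\phi_j$ is at least $1$ on light pairs, at least $0$ on heavy pairs and at least $-\Phi$ on backward pairs. By (4.1), $N_l-\Phi N_b\le\Phi$. Since $N_b\le14$, it follows that
$$
N_l\le15\Phi\le1.5\cdot10^{-4}L<L/4032,
$$
which contradicts (5.5). ∎

**Proposition 5.5.** *For $n\ge1$ and $L=576n$, we have $\bar v_\infty-\bar v_n\ge1/(288n)$ in $\mathcal T_L$.*

*Proof.* Take a menu of at most $n$ blends. Let $0=\tau_0<\dots<\tau_{n'}$, with $n'\le n$, be the distinct values of $t_j$ for $j\in V$. Put
$$
\phi_j:=\sum_{i\ge1:\ \tau_i\le t_j}(\tau_i-\tau_{i-1})^2.
$$
Then $\phi_k-\phi_j\le(t_k-t_j)^2$, and $\phi_j\ge t_j^2/n$ by the Cauchy–Schwarz inequality. So (4.1) gives $R\ge\sum_j\pi_j\phi_j\ge A^2/n$. Lemma 5.3 with $\zeta^j=0$ now yields
$$
\vartheta(S,q)-\epsilon\le\min\Big\{\frac32A,\ \frac13-\frac{A^2}{4n}\Big\}\le\frac13-\frac1{144n},
$$
where we use the first bound if $A\le1/6$ and the second otherwise. Let $\epsilon\to0$. Since $\bar v_\infty\ge v^*\ge1/3-1/(288n)$ by Lemma 5.2, the assertion follows. ∎

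Combining the upper and lower bounds gives the main result.

**Theorem 5.6.** *Fix $\gamma_1,\gamma_2>0$, $\rho\ge1$ and $m_0\ge1$. Let the suprema below range over all markets that satisfy Assumption 1.1 with these parameters, with arbitrary $K$ and $s$. Then, as $n\to\infty$:*

*(i) $\sup(v_K-v_n)=\Theta(1/\log\log n)$ for $\mathcal F=\mathcal F_1$;*

*(ii) $\sup(v_K-v_n)=\Theta(\log\log n/\log n)$ for $\mathcal F=\mathcal F_2$;*

*(iii) $\sup(\bar v_\infty-\bar v_n)=\Theta(1/n)$ for both sets.*

*Assertions (i) and (ii) also hold with $v^*$ in place of $v_K$.*

*Proof.* For the upper bounds, take $L=\lfloor\frac12\log_2\log_2n\rfloor$ in case (i) and $L=\lfloor\log n/(6\log\log n)\rfloor$ in case (ii). By (3.1), $n_L\le n$ for all large $n$, so Theorem 3.1 applies. In case (iii), use Theorem 3.4 with $L=\lfloor n/m_0\rfloor$.

For the lower bounds, add to $\mathcal T_L$ a total of $m_0-1$ rival products of constant utility $-1$, which are never chosen. In cases (i) and (ii), apply Theorem 5.4 with the least $L\ge L_0$ such that $\Phi\le10^{-5}L$. This $L$ is $O(\log\log n)$ in case (i). In case (ii) the condition reads $L\log L\ge10^5\log(4n+4)$, so $L=O(\log n/\log\log n)$. Case (iii) is Proposition 5.5.

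The upper bounds were proved for $v_K$ and the lower bounds for $v^*\le v_K$, so both hold for either value. ∎

## 6. Conclusions.

Under Assumption 1.1, an ambiguity-averse firm can nearly attain its optimal worst-case profit with a number of products that depends on neither the size of its catalogue nor the dimension of the preferences. In the worst case, this number is doubly exponential in $1/\epsilon$ under the matrix moment bound of $\mathcal F_1$, and it is $(1/\epsilon)^{\Theta(1/\epsilon)}$ under the scalar bound of $\mathcal F_2$. It is linear in $1/\epsilon$ when blends are allowed.

The lower bounds are asymptotic, their constants are not optimized, and they use markets whose number of characteristics grows with $n$. We have not determined the sharp rates for menus of products when the dimension $s$ is fixed, nor the sharp rate under $\mathcal F_2$ when the price coefficients are product-specific.
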